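# The Price of Inherited Budgets: Depth-Free Guarantees for Unit Value Equalization Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget is often handed down a tree: each node divides what it received among its children, and no transfer is revisited. The Unit Value Equalization Tree (UVET) of Betlei et al. (2026) grows in this way. It equalizes marginal costs among siblings, whereas the optimal allocation equalizes them among all leaves. We ask what share of the optimal gain survives, and prove lower bounds that are **independent of the depth and shape of the tree**. If the curvatures of the value–spend curves lie within a factor $\kappa$ and no treatment bound is reached, the share is at least $1/(1+4(\kappa-1)^2)$. For quadratic responses the worst share is **exactly** $\big(2\kappa/(1+\kappa^2)\big)^2$, and the same constant governs power laws with unequal elasticities in the limit of small gains. For common elasticities we find the exact worst share for gains of any size. We also bound the effect of clipping, which in a four-cohort example cuts the share from 100% to under 6%.

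## 1 Introduction

An advertiser divides its budget between mobile and desktop users, moving money until the next conversion costs the same on both. It then divides each part by region, and each region by recency. The first decision was made before anyone knew that mobile traffic contains a very responsive region. Mobile therefore received too little, and no later split can correct this. Every level adds an error of this kind, so one might expect a deep tree to waste most of the heterogeneity it finds.

UVET (Betlei et al., 2026) has this structure. Its optimality result (their Proposition 2) concerns one marginal cost per unit value (mCUV) shared by all cohorts. Its tree builder solves a different problem, in which each split must spend exactly the budget of its parent (their Algorithm 1 and Appendix F.2). These inherited budgets determine the split scores and are the allocations evaluated in their Appendix H, while their main tables solve the allocation again on the leaves. We ask how far apart the two allocations can be.

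Two bodies of work bear on the question. *Two-stage budgeting and myopic investment* identify when decisions made in stages are exactly optimal (Strotz, 1957; Gorman, 1959; Mossin, 1968). *Block coordinate methods* give quantitative bounds, since a pass down the tree is one sweep of coordinate ascent. However, the general bounds deteriorate with problem size: as the squared logarithm of the dimension for quadratics, and linearly in the number of blocks for other smooth objectives (Beck and Tetruashvili, 2013; Li et al., 2018).

Our approach is to follow a random unit of spend from the root to its leaf. Its budget multiplier is a martingale, and its marginal value changes only by a predictable drift. We bound the total drift without adding up the errors of the individual levels.

**Contributions**

- **A depth-free guarantee.** For concave responses of any shape with curvature ratio $\kappa$, the value lost is at most $4(\kappa-1)^2$ times the value gained, plus a term for clipped leaves (Theorem 1). The constant is optimal within a factor of 16 for every $\kappa$.
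- **Exact worst cases.** We determine the worst ratio over all trees for quadratic responses (Theorem 2) and for power laws with common elasticities (Theorem 3). For unequal elasticities we prove a depth-free bound and find the exact constant for small gains (Theorem 4).

Appendix A discusses related work and Appendix B contains the proofs.

## 2 Problem formulation

Fix a finite rooted tree of depth $D$ and any arity. Each leaf $\ell$ has a value curve $v_\ell(\alpha)$ and an increasing cost curve $c_\ell(\alpha)$. The intensity $\alpha$ ranges over an interval with the reference $\alpha=1$ in its interior. We identify a node $I$ with its set of leaves and put $v_I=\sum_{\ell\in I}v_\ell$ and $c_I=\sum_{\ell\in I}c_\ell$.

### 2.1 Inherited budgets

The root receives $\alpha=1$. Once $I$ has received $\alpha_I$, its children $I'$ receive a solution of

$$
\max\ \sum_{I'}v_{I'}(\alpha_{I'})\quad\text{s.t.}\quad\sum_{I'}c_{I'}(\alpha_{I'})=c_I(\alpha_I).\tag{1}
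$$

The tree is *unclipped* if no node receives an endpoint of the interval. Siblings then have equal mCUV.

Let $V_{\rm ref}$ be the total value at $\alpha=1$, and $V_{\rm tree}$ the total value of the leaves under (1). Let $V_{\rm opt}$ be the largest value attainable on the same leaves at the same total cost. Define

$$
\mathrm{Gain}=V_{\rm tree}-V_{\rm ref},\qquad \mathrm{Loss}=V_{\rm opt}-V_{\rm tree}.
$$

The *share* is $\mathrm{Gain}/(\mathrm{Gain}+\mathrm{Loss})$. Since Gain is the sum of the improvements recorded at the splits, the share also measures how faithfully the split scores reflect the value of the partition.

### 2.2 Spend multipliers

**Common cost shape.** Until Section 3.4, assume $c_\ell(\alpha)=c_\ell(1)\,x(\alpha)$ for a common function $x$, such as $\alpha^\eta$. We use the *multiplier* $x$, which ranges over an interval $J$, as the treatment. Normalize the total reference cost to one and put $\mathbb P(\ell)=c_\ell(1)$ and $f_\ell(x(\alpha))=v_\ell(\alpha)/c_\ell(1)$. Then $f$ is a random function, and

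$$
V_{\rm opt}=\max\{\mathbb E f(X):\ \mathbb EX=1,\ X\in J\}.
$$

**Martingale notation.** Treat a leaf of depth below $D$ as its own only child. Let $\mathbb E_k$ denote expectation conditional on the node at depth $k$, and write $\Delta Y_k=Y_k-Y_{k-1}$. A sequence $Y_k$ is *predictable* if $Y_k$ is determined at depth $k-1$.

Let $X_k$ be the multiplier at depth $k$, and let $u_k=\mathbb E_kf'(X_k)$ be the node's marginal value, the reciprocal of its mCUV. The constraint in (1) says that $X$ is a martingale with $X_0=1$. Equalization among siblings says that $u$ is predictable.

## 3 The price of inherited budgets

### 3.1 General diminishing returns

In an unclipped tree, predictability gives

$$
u_D-u_0=A,\qquad\text{where}\quad A:=\sum_{k=1}^D\mathbb E_{k-1}\big[f'(X_k)-f'(X_{k-1})\big].\tag{2}
$$

The drift $A$ is what keeps the leaves from sharing one mCUV. The difficulty in bounding it is that $f'$ depends on the leaf, and hence on the entire future of $X$. The following inequality, proved in Appendix B.1, allows this dependence.

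**Proposition 1 (Drift inequality).** *Let $X$ be a real martingale on the tree. Let $g$ be a 1-Lipschitz function that may depend arbitrarily on the leaf. Then*

$$
\Big\|\sum_{k=1}^D\mathbb E_{k-1}\big[g(X_k)-g(X_{k-1})\big]\Big\|_2\le4\,\|X_D-X_0\|_2 .
$$

**Theorem 1 (Depth-free guarantee).** *Let $J$ be closed, and suppose that every $f_\ell$ is $C^2$ with $0<h\le-f_\ell''\le\kappa h$ on $J$.*

*(a) Every unclipped tree satisfies* $\mathrm{Loss}\le4(\kappa-1)^2\,\mathrm{Gain}$.

*(b) Suppose $J$ is bounded. Put $B=\max_{\ell,x}f_\ell'(x)-\min_{\ell,x}f_\ell'(x)$, $w=\operatorname{dist}(1,\partial J)$ and $\theta=\mathbb P(X_D\in\partial J)$. Every tree satisfies*

$$
\mathrm{Loss}\le4(\kappa-1)^2\,\mathrm{Gain}+2B|J|\theta,\qquad \theta\le\frac{2\,\mathrm{Gain}}{hw^2}.
$$

The proof is in Appendix B.2. It places no condition on how the splits are chosen or how balanced they are.

### 3.2 Quadratic responses

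**Theorem 2 (Exact constant).** *Let $J=\mathbb R$ and $f_\ell'(x)=b_\ell-h_\ell(x-1)$ with $h_\ell>0$. Put $Q=\max_I\mathbb E[h\mid I]\,\mathbb E[1/h\mid I]$ and $\kappa=\max h/\min h$. Then*

$$
\mathrm{Loss}\le4Q(Q-1)\,\mathrm{Gain}\le\frac{(\kappa^2-1)^2}{4\kappa^2}\,\mathrm{Gain}.\tag{3}
$$

*For every $\kappa$, binary trees approach the last constant. The infimum of the share is therefore* $\big(2\kappa/(1+\kappa^2)\big)^2$.

This is proved in Appendix B.3. The constant in Theorem 1(a) exceeds the last one in (3) by the factor $16\kappa^2/(\kappa+1)^2<16$. It thus has the right order both as $\kappa\to1$ and as $\kappa\to\infty$.

### 3.3 Power laws with common elasticities

UVET models every region by $v_I(\alpha)=v_I(1)\alpha^{\gamma_I}$ and $c_I(\alpha)=c_I(1)\alpha^{\eta_I}$, with $0<\gamma_I<\eta_I$. If this holds exactly at every node, the elasticities are common to all leaves. Indeed, the logarithm of a sum of power laws with different exponents is strictly convex in $\log\alpha$.

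In this case $f_\ell(x)=r_\ell x^\varepsilon$, where $\varepsilon=\gamma/\eta$ and $r_\ell=v_\ell(1)/c_\ell(1)>0$. Take $J=(0,\infty)$, so that (1) is UVET's closed form. Put

$$
p=\frac1{1-\varepsilon},\qquad r_I=\mathbb E[r\mid I],\qquad S_I=\frac{\mathbb E[r^p\mid I]}{r_I^p}.
$$

**Proposition 2 (When the tree equalizes).** *Let $s_I\ge1$ be the factor by which the split at $I$ raises the value of $I$. Let $G_\ell$ be the product of these factors over the ancestors of $\ell$. The mCUV of leaf $\ell$ equals the reference mCUV of the root divided by $G_\ell$. In particular, $\mathrm{Loss}=0$ if and only if $G$ is constant.*

**Theorem 3 (Exact constant for common elasticities).**

*(a) Every tree satisfies* $\mathrm{Loss}\le\varepsilon\,(\max_IS_I-1)\,\mathrm{Gain}$.

*(b) For $R>1$, the supremum of $\mathrm{Loss}/\mathrm{Gain}$ over binary trees with all $r_\ell\in[1,R]$ equals $\varepsilon\,(K(p,R)-1)$, where*

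$$
K(p,R)=\frac{R^p-R}{(p-1)(R-1)}\left(\frac{p-1}{p}\cdot\frac{R^p-1}{R^p-R}\right)^{p}.
$$

*(c) Every population of finitely many divisible types has a binary tree with single-type leaves for which $V_{\rm tree}<(\eta/\gamma)V_{\rm ref}$, although $V_{\rm opt}=S_{\rm root}^{1-\varepsilon}V_{\rm ref}$.*

Both results are proved in Appendix B.4. Since $S_{\rm root}$ can be arbitrarily large, part (c) shows that some bound on heterogeneity is necessary.

### 3.4 Power laws with unequal elasticities

Now let each leaf have its own elasticities $0<\gamma_\ell<\eta_\ell$ on a compact interval of positive intensities. Rule (1) uses the exact summed curves.

**Theorem 4 (Unequal elasticities).**

*(a) Suppose $\gamma_\ell\in[\gamma_-,\gamma_+]$, $\eta_\ell\in[\eta_-,\eta_+]$ and $r_\ell\in[1,R]$, where $0<\gamma_-\le\gamma_+<\eta_-$. Every unclipped tree satisfies $\mathrm{Loss}\le C\,\mathrm{Gain}$, where $C$ depends only on these ranges and the treatment interval.*

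*(b) Fix the tree, the reference costs and any elasticities $0<\gamma_\ell<\eta_\ell$. Let $1/\mathrm{mCUV}_\ell(1)=\lambda(1+\delta b_\ell)$, with $\lambda>0$ and $b$ nonconstant. As $\delta\to0$, the share converges to a limit of at least*

$$
\Big(\frac{2\kappa}{1+\kappa^2}\Big)^2,\qquad\kappa=\frac{\max_\ell(\eta_\ell-\gamma_\ell)}{\min_\ell(\eta_\ell-\gamma_\ell)}.
$$

*This constant is best possible for every $\kappa$.*

The proof is in Appendix B.5.

## 4 Examples

### 4.1 UVET-benchmark elasticities

Betlei et al. (2026) report global elasticities $\gamma=0.15$ and $\eta=1.11$. Suppose that these are common to all leaves and that the unconstrained optimal intensities lie in $[0.8,1.2]$. Then we may take $R=1.5^{0.96}$, and Theorem 3 gives $\mathrm{Loss}<0.0005\,\mathrm{Gain}$ at any depth.

The leaves in their Table 16 have $\eta_\ell-\gamma_\ell\in[0.909,1.005]$, for which Theorem 4(b) gives a limiting share above 98.9%. These figures only illustrate the formulas, since six of those eight leaves are clipped.

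### 4.2 Clipping

Take $\gamma=1/2$, $\eta=1$ and $J=[1-w,1+w]$ with $0<w<1$. Two features $z_1,z_2\in\{\pm1\}$ define four cohorts of equal reference cost, with

$$
r=\sqrt{1+z_1w}\,(1+\xi z_1z_2),\qquad0<\xi<1.
$$

Write $\sqrt{1\pm w}=\bar r\pm d$. Splitting on $z_1$ gives mean ratios $\bar r\pm d$, while splitting on $z_2$ gives $\bar r\pm\xi d$. The greedy rule therefore chooses $z_1$ and assigns the multipliers $1\pm w$. Both children are now at a bound, so $V_{\rm tree}=1$, against $V_{\rm ref}=\bar r$.

The feasible allocation $x=1+z_1z_2w$ has value $\bar r(\bar r+\xi d)$. For $w=0.2$ and $\xi=0.9$, it gains $0.0850$ where the tree gains $0.00506$, so the share is below 6%. Without treatment bounds, the same depth-2 tree has share 100% by Proposition 2.

As $w\to0$ with $\xi$ fixed, $\mathrm{Loss}/\mathrm{Gain}\ge(4\xi+o(1))/w$. This matches the order $1/w$ in Theorem 1(b).

## 5 Discussion

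**Solving again on the leaves.** A final global allocation removes the loss on the leaves that were grown. It cannot recover splits that were never made. Below a clipped node, (1) gives every split zero improvement, however valuable the split would be globally. This is a reason to score splits without clipping, as the unclipped UVET variant essentially does.

**Coordinate ascent.** Level $k$ of (1) maximizes $\mathbb Ef(X)$ over the $k$-th martingale difference. The tree therefore performs one coarse-to-fine sweep of block coordinate ascent in its Haar decomposition. For $J=\mathbb R$, the hypotheses of Theorems 1 and 2 are invariant under translating each $f_\ell$, so they also apply to later sweeps. Cyclic ascent on such separable objectives thus converges at a rate independent of the dimension and of the tree. For quadratics, the worst factor by which one sweep multiplies the optimality gap is exactly $\big((\kappa^2-1)/(\kappa^2+1)\big)^2$.

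## 6 Conclusion

Inherited budgets generally leave marginal costs unequal across leaves. When heterogeneity is bounded, the resulting loss is nevertheless at most a fixed multiple of the gain, however deep the tree. We found that multiple exactly for quadratic responses and for UVET's exactly specified power-law model.

**Limitations.** For general concave curves we determine the constant only within a factor of 16, and the constant in Theorem 4(a) is not explicit. Node curves are assumed known, so we do not cover sampling noise or the error of fitting one power law to a mixture. The comparison is with the best allocation on the same leaves and does not certify the partition itself. The proof of Proposition 1 is one-dimensional and does not cover several simultaneous budgets.

## A Related Work

**Budgeting in stages.** Strotz (1957) and Gorman (1959) study when aggregate information suffices for exact budgeting. With common elasticities, (1) is the myopic policy of a power-utility investor. The last assertion of Proposition 2 is a version of the classical conditions for optimal myopia (Mossin, 1968). Haugh et al. (2003) use duality to bound the loss of a given policy in a given market model. Deng et al. (2026) compute market equilibria along a hierarchy, which is a different objective from ours.

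**Successive subspace correction.** For a fixed quadratic and a fixed decomposition, the identity of Xu and Zikatanov (2002) expresses the worst loss-to-gain ratio as a variational problem. Park (2026) extends the identity to composite quadratics. Our functional $\Sigma$ in Appendix B.3 is a form of that variational problem, and the contribution of Theorem 2 is its exact supremum over all trees and curvatures.

For quadratics on $n$ leaves, the bounds of Li et al. (2018) give a ratio of $O(\kappa^2\log^2n)$. Logarithmic dependence on dimension cannot be removed for general matrices (Oswald, 1994). Theorem 1 removes all dependence on size for trees, without assuming a quadratic objective.

**Martingale inequalities.** The quantity $Q$ is the martingale $A_2$ characteristic of $h$. Our use of Carleson embedding follows work on weighted square functions and paraproducts, where squared norms of order $Q^2$ also appear (Hukovic et al., 2000; Beznosova, 2008). Our extremal function is modeled on that of Hardy's inequality.

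The proof of Proposition 1 combines three known ideas. It decomposes an integral over levels, as for stochastic currents (Flandoli et al., 2005), divides by a running maximum (Garsia, 1973), and bounds the diameter of a martingale (Dubins et al., 2009; Osękowski, 2015). Finally, $K(p,R)$ is the generalized Kantorovich constant (Furuta, 1998).

## B Proofs

### B.1 The drift inequality

*Proof of Proposition 1.* Translate so that $X_0=0$, and subtract $g(0)$ from $g$. Let $Y$ be the sum to be bounded, and put $\sigma=\|X_D\|_2$, $\varphi_k=\mathbb E_kY$ and $g_k=g(X_k)$. Then $\sum_k\mathbb E(\Delta X_k)^2=\sigma^2$ and $\sum_k\mathbb E(\Delta\varphi_k)^2\le\|Y\|_2^2$.

**Step 1 (duality).** The terms of $Y$ are predictable. Summation by parts gives

$$
\|Y\|_2^2=\mathbb E\sum_k\varphi_{k-1}\Delta g_k=\mathbb E[Yg_D]-\mathbb E\sum_k\Delta g_k\Delta\varphi_k-\mathbb E\sum_kg_{k-1}\Delta\varphi_k.\tag{4}
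$$

Since $|g_D|\le|X_D|$ and $|\Delta g_k|\le|\Delta X_k|$, each of the first two terms has modulus at most $\sigma\|Y\|_2$. The third need not vanish, because $g$ depends on the leaf.

**Step 2 (the range of $X$).** Let $\Lambda_k$ and $m_k$ be the length and midpoint of the smallest interval containing $X_0,\dots,X_k$. We claim that

$$
\Psi_k:=(X_k-m_k)^2+\tfrac14\Lambda_k^2\le(X_k-m_{k-1})^2+\tfrac14\Lambda_{k-1}^2 .
$$

Equality holds if the interval does not grow. Otherwise $\Lambda_k=|X_k-m_{k-1}|+\Lambda_{k-1}/2$ and $\Psi_k=\Lambda_k^2/2$, so the claim follows from $(a+b)^2/2\le a^2+b^2$. Hence $\mathbb E\Psi_k\le\mathbb E\Psi_{k-1}+\mathbb E(\Delta X_k)^2$, which gives $\|\Lambda_D\|_2\le2\sigma$.

**Step 3 (decomposition over levels).** Put $\chi(y,z)=\mathbf 1_{\{0\le z<y\}}-\mathbf 1_{\{y\le z<0\}}$, so that $g(y)=\int g'(z)\chi(y,z)\,dz$. Define

$$
T_k(z)=\sum_{j\le k}\chi(X_{j-1},z)\,\Delta\varphi_j .
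$$

For each $z$ this is a martingale, and $T_k$ vanishes outside an interval of length $\Lambda_{k-1}$. Set $N_k=\Lambda_{k-1}^{-1}\int T_k^2$, with $N_k=0$ if $k=0$ or $\Lambda_{k-1}=0$. On every leaf, Cauchy–Schwarz gives

$$
\Big|\sum_kg_{k-1}\Delta\varphi_k\Big|=\Big|\int g'\,T_D\Big|\le\int|T_D|\le\Lambda_{D-1}\sqrt{N_D}.
$$

**Step 4 (conclusion).** The martingale property gives

$$
\mathbb E_{k-1}\int T_k^2=\int T_{k-1}^2+|X_{k-1}|\,\mathbb E_{k-1}(\Delta\varphi_k)^2 .
$$

The range is nondecreasing and $|X_{k-1}|\le\Lambda_{k-1}$. Therefore $\mathbb E_{k-1}N_k\le N_{k-1}+\mathbb E_{k-1}(\Delta\varphi_k)^2$, and so $\mathbb EN_D\le\|Y\|_2^2$. By Steps 2 and 3, the third term of (4) has modulus at most $2\sigma\|Y\|_2$. Thus $\|Y\|_2\le4\sigma$. $\square$

### B.2 General diminishing returns

*Proof of Theorem 1.* Put $\sigma=\|X_D-1\|_2$ and define $A$ by the sum in (2). With or without clipping,

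$$
u_D-u_0=A+M,\qquad M:=\sum_k(u_k-\mathbb E_{k-1}u_k).
$$

**Step 1 (the gain).** Giving every child its parent's multiplier is feasible in (1). First-order optimality therefore gives $\mathbb E[u_k\Delta X_k]\ge0$. By strong concavity,

$$
\mathbb E[f(X_k)-f(X_{k-1})]\ge\mathbb E[u_k\Delta X_k]+\tfrac h2\,\mathbb E(\Delta X_k)^2 .
$$

Summing yields $\mathrm{Gain}\ge h\sigma^2/2$. The bound on $\theta$ follows from $\sigma^2\ge w^2\theta$.

**Step 2 (the loss).** Let $X_D+Z$ be optimal, so that $\mathbb EZ=0$. Strong concavity gives

$$
\mathrm{Loss}\le\mathbb E\big[(A+M)Z-\tfrac h2Z^2\big]\le\frac{\mathbb EA^2}{2h}+\mathbb E[MZ].
$$

**Step 3 (the drift).** The function $f'(x)+(\kappa+1)hx/2$ is Lipschitz with constant $(\kappa-1)h/2$. Adding this linear term does not change $A$, because $X$ is a martingale. Proposition 1 gives $\|A\|_2\le2(\kappa-1)h\sigma$, and hence $\mathbb EA^2/(2h)\le4(\kappa-1)^2\,\mathrm{Gain}$. An unclipped tree has $M=0$, which proves (a).

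**Step 4 (clipping).** Let $\tau$ be the first depth at which $X\in\partial J$, with $\tau=\infty$ if there is none. The martingale is constant after $\tau$, so $\mathbb P(\tau\le D)=\theta$.

Siblings at depth $k$ with interior multipliers share a marginal value $\bar u_k$. If there are none, put $\bar u_k=u_{k-1}$. Then $\bar u$ is predictable. Let $\nu_k=(u_k-\bar u_k)\mathbf 1_{\{\tau=k\}}$.

On $\{\tau\ge k\}$, the $k$-th term of $M$ equals $\nu_k-\mathbb E_{k-1}\nu_k$. On $\{\tau<k\}$ it equals $\Delta u_k$. Consequently

$$
M=(u_D-\bar u_\tau)\mathbf 1_{\{\tau\le D\}}-\sum_k\mathbb E_{k-1}\nu_k .
$$

Each of these two terms has $L^1$ norm at most $B\theta$. Since $|Z|\le|J|$, part (b) follows. $\square$

### B.3 Quadratic responses

We use the following classical form of the Carleson embedding theorem.

**Lemma 1.** *Let $\omega>0$ and $\psi$ be functions of the leaf, and put $\psi_k=\mathbb E_k[\psi\omega]/\mathbb E_k\omega$. Suppose $d_k\ge0$ and $\mathbb E_j\sum_{k>j}d_k\le C_0\,\mathbb E_j\omega$ for all $j$. Then $\sum_k\mathbb E[\psi_{k-1}^2d_k]\le4C_0\,\mathbb E[\psi^2\omega]$.*

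*Proof.* Write $\max_{i\le k}\psi_i^2=\sum_{j\le k}e_j$, where $e_j\ge0$ is determined at depth $j$. The sum is at most $\sum_j\mathbb E[e_j\sum_{k>j}d_k]\le C_0\,\mathbb E[\omega\max_k\psi_k^2]$. Apply Doob's $L^2$ maximal inequality under the measure proportional to $\omega\,d\mathbb P$. $\square$

**Peeling trees.** Both lower bounds use one construction. Take finitely many types with cost shares $\pi_i$, a number $\delta\in(0,1)$ and an integer $n$. Node $I_j$ has mass $(1-\delta)^j$ and composition $\pi$, and $I_0$ is the root. For $j<n$, round $j$ splits off from $I_j$, one type at a time, a leaf of type $i$ and mass $\delta\pi_i(1-\delta)^j$. What remains is $I_{j+1}$. Finally, the types in $I_n$ are separated one at a time.

*Proof of Theorem 2.* Put $H_k=\mathbb E_kh$, $L_k=\mathbb E_k[1/h]$ and $\hat H_k=1/\mathbb E_{k-1}[1/H_k]$. Then $\hat H$ is predictable, and

$$
\mathbb E_{k-1}\frac{(H_k-\hat H_k)^2}{H_k}=H_{k-1}-\hat H_k\ge0.\tag{5}
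$$

For a function $\varphi$ of the leaf, write $\varphi_k=\mathbb E_k\varphi$ and

$$
\Sigma(\varphi)=\sum_k\mathbb E\big[\varphi_{k-1}^2(H_{k-1}-\hat H_k)\big].
$$

**Step 1 (exact identities).** The expansions of Appendix B.2 now give

$$
A=-\sum_k\mathbb E_{k-1}[H_k\Delta X_k],\qquad\mathrm{Gain}=\tfrac12\sum_k\mathbb E[H_k(\Delta X_k)^2],\qquad\mathrm{Loss}=\max_{\mathbb EZ=0}\mathbb E\big[AZ-\tfrac12hZ^2\big].\tag{6}
$$

**Step 2 (embedding).** Let $d_k=1/\hat H_k-1/H_{k-1}\ge0$. Telescoping gives

$$
\mathbb E_j\sum_{k>j}d_k=L_j-1/H_j\le(1-1/Q)L_j .
$$

Take $\omega=1/h$ and $\psi=h\varphi$ in Lemma 1, so that $\varphi_k=L_k\psi_k$. Since $H_{k-1}-\hat H_k\le H_{k-1}^2d_k$ and $H_{k-1}L_{k-1}\le Q$,

$$
\Sigma(\varphi)\le Q^2\sum_k\mathbb E[\psi_{k-1}^2d_k]\le4Q(Q-1)\,\mathbb E[h\varphi^2].
$$

**Step 3 (upper bound).** Take $\varphi=A/h$. By (5), (6) and Cauchy–Schwarz,

$$
\mathbb E[h\varphi^2]=\mathbb E[A\varphi]=-\sum_k\mathbb E\big[\varphi_{k-1}(H_k-\hat H_k)\Delta X_k\big]\le\sqrt{2\,\mathrm{Gain}\cdot\Sigma(\varphi)} .
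$$

Together with Step 2, this gives $\mathrm{Loss}\le\frac12\mathbb E[A^2/h]\le4Q(Q-1)\,\mathrm{Gain}$.

Scale $h$ into $[1,\kappa]$. Then $h+\kappa/h\le1+\kappa$, so $2\sqrt{\kappa H_kL_k}\le H_k+\kappa L_k\le1+\kappa$. This is Kantorovich's bound $Q\le(1+\kappa)^2/(4\kappa)$, and (3) follows.

**Step 4 (from a test function to an instance).** Let $\mathbb E\varphi=0$ and $\Sigma(\varphi)>0$. Define a martingale by $X_0=1$ and $\Delta X_k=-\varphi_{k-1}(1-\hat H_k/H_k)$. Define $A$ by (6), and put $b=u_0+A+h(X_D-1)$ for any constant $u_0$. Then

$$
\mathbb E_kf'(X_k)=u_0-\sum_{j\le k}\mathbb E_{j-1}[H_j\Delta X_j]
$$

is predictable, so $X$ is the output of (1). By (5), $\mathbb E[A\varphi]=2\,\mathrm{Gain}=\Sigma(\varphi)$. Optimizing over multiples $Z$ of $\varphi$ in (6) gives

$$
\frac{\mathrm{Loss}}{\mathrm{Gain}}\ge\frac{\Sigma(\varphi)}{\mathbb E[h\varphi^2]}.\tag{7}
$$

Scaling $\varphi$ down and taking $u_0$ large keeps the multipliers near 1 and the responses increasing there.

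**Step 5 (sharpness).** Let $\kappa>1$. Use a peeling tree with types $h=1$ and $h=\kappa$ in equal shares. Put $H=(1+\kappa)/2$, $L=(1+1/\kappa)/2$, $Q_0=HL=(1+\kappa)^2/(4\kappa)$ and $\rho=(1-\delta)^{-1/2}$.

Set $\varphi=(a-1)/h$, where $a=\rho^j/(1+\sqrt{1-\delta})$ on the leaves of round $j$, and $a=\rho^n$ on $I_n$. Backward induction gives $\mathbb E[a\mid I_j]=\rho^j$. Therefore

$$
\mathbb E[\varphi\mid I_j]=L(\rho^j-1),\qquad\mathbb E\varphi=0,\qquad\mathbb E[h\varphi^2]=\frac{Ln\delta}{(1+\sqrt{1-\delta})^2}.
$$

Consider a split with relative masses $t,1-t$ and mean curvatures $h,h'$. For it, the quantity (5) equals

$$
\frac{t(1-t)(h-h')^2}{th'+(1-t)h}.
$$

In each round, $t=\delta/2+O(\delta^2)$ and $h'=H+O(\delta)$, with constants depending only on $\kappa$. The two values of (5) in a round therefore sum to $\delta H(Q_0-1)(1+O(\delta))$.

Both nodes split in round $j$ have mass $\rho^{-2j}(1+O(\delta))$, and the mean of $\varphi$ on each is $L(\rho^j-1)+O(\delta\rho^j)$. Hence

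$$
\liminf_{n\to\infty}\Sigma(\varphi)/n\ge\delta L^2H(Q_0-1)(1-O(\delta)).
$$

Letting $n\to\infty$ and then $\delta\to0$ in (7) gives $4Q_0(Q_0-1)=(\kappa^2-1)^2/(4\kappa^2)$. $\square$

### B.4 Common elasticities

*Proof of Proposition 2.* Equalizing $\varepsilon r_{I'}x_{I'}^{-1/p}$ under the budget constraint gives

$$
\frac{x_{I'}}{x_I}=\Big(\frac{r_{I'}}{r_Is_I}\Big)^p,\qquad s_I^p=\sum_{I'}\mathbb P(I'\mid I)\Big(\frac{r_{I'}}{r_I}\Big)^p.\tag{8}
$$

Since $1+p\varepsilon=p$, the split multiplies the value of $I$ by this $s_I$. Multiplying (8) along a path gives $x_\ell=(r_\ell/(r_{\rm root}G_\ell))^p$, and so $f_\ell'(x_\ell)=\varepsilon r_{\rm root}G_\ell$. By concavity, the allocation is optimal exactly when these marginal values agree. $\square$

*Proof of Theorem 3.* Applying (8) to all leaves at once gives $V_{\rm opt}=S_{\rm root}^{1/p}V_{\rm ref}$.

**Step 1 (two recursions).** Let $W_I$ be the factor by which the whole subtree at $I$ raises the value of $I$. By (8), it does not depend on $x_I$. The weights $q_{I'}=\mathbb P(I'\mid I)\,x_{I'}/x_I$ sum to one, and (8) gives

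$$
W_I=s_I\sum_{I'}q_{I'}W_{I'},\qquad S_I=s_I^p\sum_{I'}q_{I'}S_{I'} .
$$

**Step 2 (induction).** Put $\bar S=\max_IS_I$ and $\beta=1/(1+(p-1)\bar S)$. We claim that $W_I\ge1+\beta(S_I-1)$. This holds at the leaves. If it holds for the children of $I$, then

$$
W_I\ge(1-\beta)s_I+\beta S_Is_I^{1-p}.
$$

The function $s\mapsto(1-\beta)s+\beta S_Is^{1-p}$ is nondecreasing on $[1,\infty)$, because $1-\beta=\beta(p-1)\bar S$. Replacing $s_I$ by 1 proves the claim.

Since $S-1\ge p(S^{1/p}-1)$, the share is at least $p\beta=1/(1+\varepsilon(\bar S-1))$. This proves (a).

**Step 3 (bounded ratios).** On $[1,R]$, the function $r^p$ lies below its chord. For a law with mean $m$, this gives

$$
\frac{\mathbb Er^p}{m^p}\le\frac{(R^p-1)m-(R^p-R)}{(R-1)m^p},
$$

with equality for laws on $\{1,R\}$. Differentiation shows that the maximum over $m\in[1,R]$ is $K(p,R)$. Thus $\bar S\le K(p,R)$, which is the upper bound in (b).

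**Step 4 (peeling).** Build a peeling tree on any population, normalized so that $\mathbb Er=1$, and put $S=\mathbb Er^p$. Rescale $I_j$ to unit mass and unit multiplier. By (8), the leaf of type $i$ in round $j$ receives the multiplier $r_i^p(1+O(\delta))$.

The leaves of that round therefore spend $\delta S+O(\delta^2)$ and produce value $\delta S+O(\delta^2)$. Node $I_{j+1}$ is left with mass $1-\delta$ and multiplier $1-\delta(S-1)+O(\delta^2)$. Hence

$$
W_{I_j}=\delta S+O(\delta^2)+\big[1-\delta(1+\varepsilon(S-1))+O(\delta^2)\big]W_{I_{j+1}},
$$

with coefficients independent of $j$ and $n$. Letting $n\to\infty$ and then $\delta\to0$ gives

$$
W_{\rm root}\to\frac{S}{1+\varepsilon(S-1)}<\frac1\varepsilon.\tag{9}
$$

This proves (c).

**Step 5 (sharpness).** Take the two-point law with $S=K(p,R)$. Under a new root, join its peeling tree, with mass $t$, to one leaf of mass $1-t$ and the same mean ratio. Both children receive multiplier 1. The share is

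$$
\frac{t(W-1)}{(1+t(S-1))^{1/p}-1},
$$

where $W$ is the factor of the peeling tree. As $t\to0$, this tends to $p(W-1)/(S-1)$. By (9), the share can therefore be made arbitrarily close to $1/(1+\varepsilon(S-1))$, which completes (b). $\square$

### B.5 Unequal elasticities

*Proof of Theorem 4(a).* Implicit constants depend only on the stated ranges. Use $t=\log\alpha$, $\mathbb P(\ell)=c_\ell(1)$ and the random curves $v(t)=re^{\gamma t}$ and $c(t)=e^{\eta t}$. Put $v_k=\mathbb E_kv$, $c_k=\mathbb E_kc$ and $m_k=v_k'/c_k'$.

We have $(\log m_k)'=v_k''/v_k'-c_k''/c_k'\le\gamma_+-\eta_-<0$. Thus $c_k'$ and $-m_k'$ are bounded above and away from zero, and all derivatives used below are bounded. Let $t_k$ be the log-intensity at depth $k$. Then $u_k=m_k(t_k)$ is predictable, and $\mathbb E_{k-1}[c_k(t_k)-c_k(t_{k-1})]=0$.

**Step 1 (gain and loss).** Put $b_k=(\mathbb E_{k-1}(\Delta t_k)^2)^{1/2}$. The budget constraint gives

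$$
\mathbb E_{k-1}[v(t_k)-v(t_{k-1})]=\mathbb E_{k-1}\int_{t_{k-1}}^{t_k}(m_k-u_k)\,c_k'\,dt\gtrsim b_k^2 .
$$

Hence $\sum_k\mathbb Eb_k^2\lesssim\mathrm{Gain}$. Since $v$ is bounded, we also get $\mathbb E_j\sum_{k>j}b_k^2\lesssim1$. For an optimal allocation $t^*$ and some constant $C_1$,

$$
\mathrm{Loss}=\mathbb E\int_{t_D}^{t^*}(m_D-u_0)\,c'\,dt\le\mathbb E\Big[C_1|u_D-u_0|\,|t^*-t_D|-\frac{(t^*-t_D)^2}{C_1}\Big]\lesssim\mathbb E(u_D-u_0)^2 .
$$

**Step 2 (one increment).** Evaluate functions at $t_{k-1}$ unless another argument is shown. Predictability and Taylor's formula give

$$
c_{k-1}'\Delta u_k=\mathbb E_{k-1}\big[c_k'\,(m_k(t_k)-m_k)\big]=\mathbb E_{k-1}[c_k'm_k'\Delta t_k]+O(b_k^2).
$$

The budget constraint gives $\mathbb E_{k-1}[c_k'\Delta t_k]=O(b_k^2)$. We may therefore replace $m_k'$ by $m_k'-m_{k-1}'$ in the last display.

The pair $\Phi_k=(v_k,c_k)$ is a bounded martingale in the Hilbert space $H^3\times H^3$ of Sobolev functions on the log-treatment interval. This norm controls the first two derivatives uniformly, so $|m_k'-m_{k-1}'|\lesssim\|\Delta\Phi_k\|$. Put $a_k=(\mathbb E_{k-1}\|\Delta\Phi_k\|^2+b_k^2)^{1/2}$. Cauchy–Schwarz, orthogonality of martingale increments and Step 1 give

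$$
|\Delta u_k|\lesssim a_kb_k,\qquad\mathbb E_j\sum_{k>j}a_k^2\lesssim1 .
$$

**Step 3 (summation).** Let $Y=\sum_ka_kb_k$, whose terms are predictable. By Cauchy–Schwarz and Lemma 1 with $\omega=1$,

$$
\mathbb EY^2=\sum_k\mathbb E[(\mathbb E_{k-1}Y)\,a_kb_k]\lesssim\|Y\|_2\Big(\sum_k\mathbb Eb_k^2\Big)^{1/2}.
$$

Thus $\mathrm{Loss}\lesssim\mathbb EY^2\lesssim\mathrm{Gain}$. $\square$

*Proof of Theorem 4(b).* Constants may now depend on the fixed instance. Normalize so that $\mathbb P(\ell)=\eta_\ell c_\ell(1)$ is a probability measure.

**Step 1 (localization).** Moving leaf $\ell$ from $t=0$ to $t$ changes $v_\ell-\lambda c_\ell$ by

$$
\lambda\,\mathbb P(\ell)\Big[(1+\delta b_\ell)\frac{e^{\gamma_\ell t}-1}{\gamma_\ell}-\frac{e^{\eta_\ell t}-1}{\eta_\ell}\Big].
$$

On the compact treatment interval, the bracket is at most $C_2|\delta t|-t^2/C_2$ for some constant $C_2$. Every allocation with the reference cost and at least the reference value therefore has $t_\ell=O(\delta)$. This includes each level of the tree and every global optimum.

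**Step 2 (the limit problem).** Put $t=\delta y$. Uniformly for bounded $y$, the bracket equals

$$
\delta^2\big[b_\ell y-\tfrac12(\eta_\ell-\gamma_\ell)y^2+O(\delta)\big],
$$

and the cost changes by $\delta\,\mathbb P(\ell)(y+O(\delta))$. The limiting problem is the quadratic one of Theorem 2, with $h_\ell=\eta_\ell-\gamma_\ell$ and $y=x-1$.

Suppose that a node's rescaled intensity converges. Every feasible point of its limiting split problem is a limit of feasible points, obtained by adjusting one child's intensity. Every limit point of the rescaled maximizers is therefore the unique quadratic maximizer.

Induction down the tree, and the same argument for the global optimum, show that $\mathrm{Gain}/(\lambda\delta^2)$ and $\mathrm{Loss}/(\lambda\delta^2)$ converge to their quadratic counterparts. The limits have a positive sum because $b$ is nonconstant, so Theorem 2 gives the bound. Any positive weights and curvatures arise in this way, so it also gives sharpness. $\square$
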